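\documentclass{article}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{example}{Example}[section]
\newtheorem{claim}[example]{Claim}
\newtheorem{theorem}[example]{Theorem}
\newtheorem{proposition}[example]{Proposition}
\newtheorem{lemma}[example]{Lemma}
\newtheorem{corollary}[example]{Corollary}

\newenvironment{pf}{\noindent\emph{Proof:}}{\hfill Q.E.D.\par\medskip}
\newenvironment{pfclaim}{\noindent\emph{Proof of Claim:}}{\hfill{\footnotesize\textsc{q.e.d.}}\par\medskip}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Luk}{\mbox{\rm\L}}
\newcommand{\GL}{\mathrm{G}\oplus\Luk}
\newcommand{\GP}{\mathrm{G}\oplus\Pi}
\newcommand{\ax}[1]{\langle #1\rangle}
\newcommand{\impc}{\sqsubseteq}
\newcommand{\impf}{\Rightarrow}
\newcommand{\nx}{{\bigcirc}}

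\begin{document}

\title{On the Complexity of Strongly Witnessed Satisfiability in Fuzzy Description Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model of a fuzzy Description Logic is strongly witnessed if it attains the values of all quantifiers and all subsumption degrees. These are the models for which Bobillo, Bou and Straccia refuted the finite model property. We classify knowledge base satisfiability in such models for $\ALC$ with residual implication. The problem is \textsc{ExpTime}-complete for the G\"odel t-norm, $\Pi^0_1$-complete for the \L ukasiewicz t-norm $\Luk$ and the ordinal sum $\GL$, and $\Sigma^0_2$-complete for the Product t-norm $\Pi$ and $\GP$, all in their usual presentations. For every continuous t-norm not isomorphic to one of these five it is $\Sigma^1_1$-hard, and $\Sigma^1_1$-complete if the t-norm is computable. All cases except the G\"odel one are also proved without implication. Under Product, the problem becomes $\Sigma^1_1$-complete if subsumption degrees need not be attained. As a by-product, the witnessed tautologies of first-order Product logic, known to be $\Pi^0_2$-hard, are $\Pi^0_2$-complete.
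\end{abstract}

\section{Introduction}

\emph{Description Logics} (DLs)~\cite{Handbook} are languages for describing the concepts of an application domain and the inclusions between them. In fuzzy DLs, membership in a concept is a matter of degree. Each continuous t-norm, together with its residuum, gives its own version of the basic logic $\ALC$. The best known choices are the G\"odel ($\mathrm G$), \L ukasiewicz ($\Luk$) and Product ($\Pi$) t-norms, and the others are ordinal sums of these~\cite{Hajek98,KMP}.

Fuzzy quantifiers are infima and suprema, and reasoning algorithms normally assume that they are attained. H\'ajek~\cite{Hajek05} called such models \emph{witnessed}. The degree of a subsumption is an infimum too, and Bobillo, Bou and Straccia~\cite{BBS} required it to be attained as well, in agreement with the first-order notion of~\cite{Hajek07}. Their models are now called \emph{strongly witnessed}. Under $\Luk$ and $\Pi$ they found a knowledge base with a strongly witnessed model but no finite one, which invalidated several algorithms. They ended by asking whether reasoning with unrestricted TBoxes is decidable.

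Undecidability was soon proved for variants of Product $\ALC$ by Baader and Pe\~naloza~\cite{BPa,BPb}, the second paper dealing with strongly witnessed models, and for \L ukasiewicz $\ALC$ by Cerami and Straccia~\cite{CS}. For witnessed models, Borgwardt, Distel and Pe\~naloza separated the decidable from the undecidable logics almost completely~\cite{BDP15}, and proved that the G\"odel case is \textsc{ExpTime}-complete~\cite{BDP14}. Vidal~\cite{Vidal} showed that global consequence in the \L ukasiewicz and Product modal logics is not recursively enumerable. These results do not tell us for which t-norms the unsatisfiable knowledge bases can at least be recognized by a complete calculus. Nor do they tell us what difference the additional requirement of~\cite{BBS} makes.

This paper answers both questions. Table~\ref{tab} gives the results for $\ALC$ with residual implication. The first entry of the middle column is from~\cite{BDP14}, and the entries for $\Luk$ itself are essentially known~\cite{CS,Hajek98,Hajek07}. The last three rows also hold without implication, and they cover exactly the two logics in which~\cite{BBS} refuted the finite model property.

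\begin{table}[htbp]
\caption{Complexity of knowledge base satisfiability. The five named t-norms are presented as in Section~\ref{sec:alc}. The last row covers every continuous t-norm not isomorphic to one of them, and hardness there is completeness if the t-norm is computable.}
\label{tab}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
t-norm & witnessed & strongly witnessed\\
\hline\hline
$\mathrm G$ & \textsc{ExpTime}-complete & \textsc{ExpTime}-complete\\
\hline
$\Luk$, $\GL$ & $\Pi^0_1$-complete & $\Pi^0_1$-complete\\
\hline
$\Pi$, $\GP$ & $\Sigma^1_1$-complete & $\Sigma^0_2$-complete\\
\hline
all others & $\Sigma^1_1$-hard & $\Sigma^1_1$-hard\\
\hline
\end{tabular}
\end{center}
\end{table}

The reason for this variety is that attaining subsumption degrees means different things for different t-norms. Under $\Luk$ it costs nothing. Under $\Pi$ it keeps the positive values of each concept away from $0$, and this brings a non-arithmetical problem down to $\Sigma^0_2$. Under $\mathrm G$ it is an induction scheme, with one instance for each of the infinitely many concepts. We reduce this scheme to a finite fixed point computation by ranking concepts with ordinals below $\omega^\omega$.

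Several ideas come from earlier work. Our counters are built from the axioms of the counterexample in~\cite{BBS}, and Lemma~\ref{lem:limit} generalizes the point at infinity used there. Using the Archimedean property to leave the arithmetical hierarchy goes back to the work of H\'ajek and Montagna on first-order fuzzy logics (see~\cite{HMN,Montagna}). Abstracting G\"odel values to order types follows~\cite{BDP14}. The ordinal argument is reminiscent of Doets's treatment of definable well-foundedness~\cite{Doets}.

Section~\ref{sec:alc} fixes the definitions. Section~\ref{sec:und} proves the last three rows of the table, and Section~\ref{sec:goedel} treats the first. Section~\ref{sec:disc} draws consequences for reasoning algorithms and for first-order Product logic.

\section{Fuzzy Description Logics $\ALC$}\label{sec:alc}

\paragraph{\textsc{Syntax}}
Concepts are formed from concept names $A$ and role names $R$ by the rule
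\[
C,D \;::=\; \top \mid \bot \mid A \mid C\sqcap D \mid C\to D \mid \forall R.C \mid \exists R.C .
\]
We write $\neg C$ for $C\to\bot$ and $C^2$ for $C\sqcap C$. In the \emph{implication-free} language, $\to$ may be used only through $\neg$. Under $\Pi$, either language may also contain the disjunction $C\sqcup D$, interpreted by $x+y-xy$. Under $\Luk$ disjunction is definable from $\sqcap$ and $\neg$.

A \emph{knowledge base} (KB) is a finite set of assertions $\ax{o:C\geq\alpha}$, $\ax{o:C\leq\alpha}$, $\ax{(o,o'):R\geq\alpha}$ and \emph{general concept inclusions} (GCIs) $\ax{C\impc D\geq\alpha}$. Here $o,o'$ are individual names and $\alpha\in[0,1]$ is rational. We omit ``$\geq1$'', and we use $=$ and $\equiv$ for pairs of opposite axioms.

\paragraph{\textsc{Semantics}}
Let $\otimes$ be a continuous t-norm, with residuum $x\impf y=\max\{z: x\otimes z\leq y\}$. An interpretation $\I$ has a nonempty domain. It interprets individual names as points, and concept and role names as unary and binary $[0,1]$-valued functions. The symbols $\top,\bot,\sqcap,\to$ denote $1,0,\otimes,\impf$, and
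\begin{align*}
(\exists R.C)^\I(x)&=\sup\nolimits_y\, \big(R^\I(x,y)\otimes C^\I(y)\big),\\
(\forall R.C)^\I(x)&=\inf\nolimits_y\, \big(R^\I(x,y)\impf C^\I(y)\big),\\
(C\impc D)^\I&=\inf\nolimits_y\, \big(C^\I(y)\impf D^\I(y)\big).
\end{align*}
A \emph{model} of a KB meets all its bounds. We drop the superscript $\I$ when it is clear.

An interpretation is \emph{witnessed} if the first two extrema are attained for all $R,C,x$. It is \emph{strongly witnessed} if, in addition, the third is attained for all concepts $C,D$ of the language in use. We speak of \emph{witnessed satisfiability} and \emph{strong satisfiability} accordingly. Names that do not occur in the KB can be given the value $0$, so we ignore them.

We use three elementary facts.
\begin{itemize}
\item A \emph{finitely branching} interpretation, in which each point has finitely many outgoing edges of positive degree, is witnessed.
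\item Disjoint unions preserve the values of concepts.
\item Let $f$ be a monotone map that fixes $0$ and $1$ and commutes with the connectives. Let $f\I$ be obtained by applying $f$ to all atomic values. If $\I$ is witnessed, then so is $f\I$, and $C^{f\I}=f\circ C^\I$.
\end{itemize}

\begin{example}\label{ex:down}
Under $\mathrm G$, consider the axioms $\ax{o:A\leq 1/2}$, $\forall R.A\impc A$ and $\exists R.\top\impc A$ (cf.~\cite{BDP14}). They have a witnessed model on $\mathbb N$, with $A(i)=R(i,i+1)=1/(i+2)$. They have no strongly witnessed model, because every point with $A<1$ has a successor where $A$ is smaller.
\end{example}

\begin{example}\label{ex:up}
Under $\mathrm G$, consider the axioms $\ax{o:B\leq1/2}$, $\top\impc\exists R.\top$, $\forall R.A\equiv\exists R.A$, $\exists R.B\impc B$ and $((\exists R.A)\to A)\impc B$. In a witnessed model they force $A$ to increase strictly along an infinite path, so they have no finite model. The path $\mathbb N$, with $B=1/2$ and $A$ strictly increasing below $1/2$, is a strongly witnessed model, since its values are well ordered.
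\end{example}

\paragraph{\textsc{Components}}
We recall the structure of continuous t-norms~\cite{Hajek98,KMP}. If $e$ is idempotent, then $e\otimes x=\min\{e,x\}$. A \emph{component} is an interval $[a,b]$, with $a<b$, whose only idempotents are $a$ and $b$. Only $\mathrm G$ has no component. For each component there is a continuous $g:[0,1]\to[0,\infty]$, constant on $[0,a]$, strictly decreasing on $[a,b]$ and zero on $[b,1]$, such that
\[
g(x\otimes y)=\min\{g(x)+g(y),\,g(a)\}.
\]
The component is of \L ukasiewicz type if $g(a)<\infty$, and of Product type otherwise. Put
\[
W=\{x\in[a,b): g(x)<\infty\}\cup\{1\}.
\]
Then the following hold.
\begin{description}
\item[T1:] $W$ is closed under $\otimes$ and $\impf$. On $W$ the map $g$ is injective and $g(x\impf y)=\max\{0,g(y)-g(x)\}$.
\item[T2:] If $x\in W$ and $y\in[0,a]\setminus W$, then $x\otimes y=(x\impf y)=y$.
\item[T3:] If $x>y$ and $y<b$, then $(x\impf y)<b$. The map that sends $[b,1]$ to $1$ and fixes all other values commutes with the connectives.
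\end{description}
Suppose that $\otimes\neq\mathrm G$ and that no component has $b<1$. Then there is exactly one component, $[a,1]$. Up to isomorphism, $a\in\{0,1/2\}$ and the component is an affine copy of $\max\{0,x+y-1\}$ or of $xy$. These four t-norms are $\Luk,\Pi$ (for $a=0$) and $\GL,\GP$ (for $a=1/2$).

\section{Undecidable Problems in Fuzzy $\ALC$}\label{sec:und}

In this section $\otimes\neq\mathrm G$, and the language may be the full one or the implication-free one. We begin with the lower bounds. Fix a component $[a,b]$ and a rational $u\in(a,b)$, and put $\theta=g(u)$. Thus $0<\theta<g(a)$.

A \emph{machine} $M$ has an initial state $q_0$, two counters that start at $0$, and finitely many instructions $\iota=(q,\mathit{op},q')$, some of which are \emph{marked}. The operation is $\mathit{inc}_k$, $\mathit{dec}_k$ (enabled if counter $k$ is positive) or $\mathit{zero}_k$ (enabled if it is $0$). A \emph{run} is an infinite computation. We use the following problems.
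\begin{description}
\item[M1:] Does $M$ have a run? This is $\Pi^0_1$-hard~\cite{Minsky}.
\item[M2:] Does $M$ have a run with finitely many marked steps? This is $\Sigma^0_2$-hard. Indeed, finiteness of a recursively enumerable set is $\Sigma^0_2$-hard~\cite{Soare}, and a deterministic machine can enumerate the set forever, marking one step for each new element.
\item[M3:] Does $M$ have a run with infinitely many marked steps? This is $\Sigma^1_1$-hard~\cite{AH}.
\end{description}

Take concept names $U,X_1,X_2,Z$, and a name $T_\iota$ for each instruction. Write $\nx A$ for $\exists R.A$. Let $[q]$ be the negation of the conjunction of the concepts $\neg T_\iota$, where $\iota$ ranges over the instructions that start in $q$. Write $\iota\colon C\impc D$ for $T_\iota\sqcap C\impc D$, and similarly for $\equiv$. The KB $\KB_M$ has the following axioms.
\begin{enumerate}
\item[(1)] $o:[q_0]$, and $\ax{o:A=u}$ for $A\in\{U,X_1,X_2\}$.
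\item[(2)] $\top\impc\exists R.\top$, \ $U\equiv\nx U$, and $\forall R.A\equiv\exists R.A$ for $A\in\{U,X_1,X_2,Z\}$.
\item[(3)] $T_\iota\impc T_\iota^2$, \ $\neg\neg T_\iota\impc T_\iota$, and $T_\iota\impc\forall R.[q']$, for each $\iota=(q,\mathit{op},q')$.
\item[(4)] For each $\iota$ acting on counter $k$, the axiom $\iota\colon\nx X_{3-k}\equiv X_{3-k}$, together with
\[
\begin{array}{lll}
\iota\colon X_k\equiv(\nx X_k)^2 & & \text{for }\mathit{inc}_k,\\
\iota\colon \nx X_k\equiv X_k^2, & \iota\colon U\impc X_k^2 & \text{for }\mathit{dec}_k,\\
\iota\colon \nx X_k\equiv X_k, & \iota\colon X_k\impc U & \text{for }\mathit{zero}_k.
\end{array}
\]
\end{enumerate}

\begin{lemma}\label{lem:run}
For every witnessed model $\I$ of $\KB_M$ there are a run $\iota_0,\iota_1,\dots$ of $M$ and points $x_0=o^\I,x_1,\dots$ such that, for all $i$,
\[
R(x_i,x_{i+1})=T_{\iota_i}(x_i)=1,\qquad U(x_i)=u,\qquad Z(x_{i+1})=(\nx Z)(x_i).
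\]
\end{lemma}

\begin{pf}
The negation of a positive idempotent is $0$, so (3) makes each $T_\iota$ two-valued. By (2), we can choose $x_{i+1}$ with $R(x_i,x_{i+1})=1$. Since $(\forall R.A)(x_i)\leq A(x_{i+1})\leq(\exists R.A)(x_i)$, we have $A(x_{i+1})=(\nx A)(x_i)$ for the four names in (2). By (1) and (3), we can choose $\iota_i$ with $T_{\iota_i}(x_i)=1$ so that $\iota_0$ starts in $q_0$ and consecutive states match.

We show by induction that $g(X_k(x_i))=\theta2^{-n}$, where $n$ is the content of counter $k$ at time $i$, and that $\iota_i$ is enabled. Axiom (1) gives the initial values. The test $U\impc X_k^2$ says that $2\theta2^{-n}\leq\theta$, that is, $n\geq1$. The test $X_k\impc U$ says that $n=0$. Finally, since $\theta<g(a)$, the equivalences in (4) halve, double or preserve $g(X_k)$ as required.
\end{pf}

Conversely, a run determines a \emph{linear interpretation} $\Lin$ with domain $\mathbb N$ and $o^\Lin=0$. The role $R$ is the crisp successor relation, and $U=u$. The value $T_\iota(i)$ is $1$ if $\iota=\iota_i$ and $0$ otherwise. The value $X_k(i)$ is the element of $W$ with $g$-value $\theta2^{-n}$, for $n$ as above. However $Z$ and any further concept names are interpreted, $\Lin$ is a witnessed model of $\KB_M$. We also allow a second role $S$, provided that $S(i,i)=N(i)$ for some concept name $N$ and that $S$ is $0$ elsewhere.

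\begin{lemma}\label{lem:limit}
Suppose that the finitely many concept names of $\Lin$ take values in $W\cup\{0,a\}$, and that $g$ is bounded on those values that lie in $W$. Then there is a strongly witnessed interpretation $\J$, with values in $W\cup\{0,a\}$, that satisfies every axiom true in $\Lin$. Every value that a concept takes in $\Lin$ is also taken by it in $\J$.
\end{lemma}

\begin{pf}
Let $V=W\cup\{0,a\}$. Give $W$ the metric $|g(x)-g(y)|$, and make the points of $V\setminus W$ isolated. By T1 and T2, the connectives are continuous operations on $V$. This includes $\sqcup$ under $\Pi$. The sets $\{x\in V:x\geq\alpha\}$ are closed, and every nonempty compact subset of $V$ has a least element.

The atomic values of $\Lin$ lie in a compact set $V_0\subseteq V$. Regard $\Lin$ as a sequence of tuples over $V_0$, with one coordinate for each concept name. The domain of $\J$ is the closure, in the product topology, of the set of all shifts of this sequence. It is compact and closed under the shift $\sigma$. Interpret $o$ as the sequence itself, and read concept names off the first tuple. Put $R(x,\sigma x)=1$ and $S(x,x)=N(x)$, and give all other edges degree $0$.

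Then $\forall R.C$ and $\exists R.C$ both denote $C\circ\sigma$, while $\exists S.C$ and $\forall S.C$ denote $N\otimes C$ and $N\impf C$. By induction, each concept of the full language is a continuous map into $V$, whose value at the $i$-th shift is $C^\Lin(i)$. Hence every $C\to D$ has a least value. Since $\J$ is finitely branching, it is strongly witnessed. The assertions are clearly preserved, and the GCIs are preserved because the shifts are dense.
\end{pf}

\begin{proposition}\label{prop:lower}
The following hold already for implication-free KBs.
\begin{enumerate}
\item Witnessed satisfiability and strong satisfiability are $\Pi^0_1$-hard.
\item Under $\Pi$ and $\GP$, strong satisfiability is $\Sigma^0_2$-hard and witnessed satisfiability is $\Sigma^1_1$-hard.
\item If some component has $b<1$, both problems are $\Sigma^1_1$-hard.
\end{enumerate}
\end{proposition}

\begin{pf}
The first item follows from M1 and the two lemmas, taking $Z=1$ in $\Lin$. For a run with infinitely many marked steps, let $d_i$ be the least $d\geq0$ such that $\iota_{i+d}$ is marked.

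For the second item, add to $\KB_M$ the axioms
\[
\ax{\top\impc Y\geq a},\qquad \exists S.\top\impc Z,\qquad \forall S.Y\impc Z. \tag{5}
\]
They force $Z>a$ at every point. Indeed, $Z(x)\leq a$ would give $S(x,y)\leq Y(y)$ for all $y$, and hence $Z(x)\geq(\forall S.Y)(x)=1$. Conversely, if $Z>a$ in $\Lin$, then (5) is satisfied by $Y=a$ and $S(i,i)=Z(i)$.
\begin{itemize}
\item To reduce M2, add also $\ax{o:Z\leq u}$, $\nx Z\impc Z$, and $\iota\colon\nx Z\impc Z^2$ for each marked $\iota$. Along the path of Lemma~\ref{lem:run} we have $g(Z(x_i))\geq\theta2^{m_i}$, where $m_i$ is the number of marked steps before time $i$. In a strongly witnessed model the degree of $\top\impc Z$ is attained, so it exceeds $a$. Thus $m_i$ is bounded. Conversely, for a run with $m_i$ bounded, put $g(Z(i))=\theta2^{m_i}$ and apply Lemma~\ref{lem:limit}.
\item To reduce M3, add instead $Z\impc U$, and $\iota\colon Z\impc(\nx Z)^2$ for each unmarked $\iota$. Now $\theta\leq g(Z(x_i))<\infty$, and each unmarked step divides this number by at least $2$. So infinitely many steps are marked. Conversely, for such a run, putting $g(Z(i))=\theta2^{d_i}$ makes $\Lin$ a witnessed model.
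\end{itemize}

For the third item, use a component with $b<1$ and choose a rational $c\in(b,1)$. Add to $\KB_M$ the axioms
\[
\begin{array}{c}
\ax{o:E\leq c},\qquad \exists R.E\impc E,\qquad U\impc Z,\qquad Z\impc E,\\[2pt]
\exists S.U\impc U,\qquad Z\equiv\forall S.U,\qquad \iota\colon\nx Z\impc Z^2\ \text{ for each unmarked }\iota .
\end{array}\tag{6}
\]
Consider a witnessed model and the path of Lemma~\ref{lem:run}. We have $Z(x_i)\leq E(x_i)\leq c<1$, so $S(x_i,y)>U(y)$ for some $y$. Since $S(x_i,y)\otimes U(y)\leq u<b$, we must have $U(y)<b$. By T3, $Z(x_i)<b$. Hence $0<g(Z(x_i))\leq\theta$. Each unmarked step at least doubles this number, so infinitely many steps are marked.

Conversely, take a run with infinitely many marked steps. Define $Z(i),N(i)\in W$ by
\[
g(Z(i))=\theta2^{-d_i},\qquad g(N(i))=\theta-g(Z(i)),
\]
and put $S(i,i)=N(i)$. Let $\Lin'$ be this linear interpretation with $E=c$, and let $\Lin$ be the one with $E=1$. By T1, $(N(i)\impf u)=Z(i)$. It follows that $\Lin'$ satisfies all the axioms and that $\Lin$ satisfies all the GCIs. Let $\J$ be obtained from $\Lin$ by Lemma~\ref{lem:limit}, for the full language. The disjoint union of $\Lin'$ and $\J$, with $o$ interpreted in $\Lin'$, is a witnessed model. The next claim shows that it is strongly witnessed.

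\begin{claim}
Every concept $F$ of the full language has a least value in this union.
\end{claim}

\begin{pfclaim}
Let $\mu$ be the least value of $F$ in $\J$. The map in T3 turns $\Lin'$ into $\Lin$. So each value of $F$ in $\Lin'$ either is at least $b$ or is a value of $F$ in $\J$. If $\mu<1$, then $\mu<b$, and $\mu$ is the least value.

If $\mu=1$, all values of $F$ in $\Lin'$ lie in $[b,1]$. It therefore suffices to see that every concept takes only finitely many values from $[b,1]$ in $\Lin'$. This holds for concept names. It is preserved by $\otimes$, because $x\otimes y\geq b$ implies $x,y\geq b$. It is preserved by $\impf$, because $b\leq(x\impf y)<1$ implies $x>y\geq b$, by T3. The quantifiers of $\Lin'$ reduce to shifts and to these two operations.
\end{pfclaim}
This completes the reduction from M3.
\end{pf}

We turn to the upper bounds. For the four t-norms below we have $b=1$. The set $W$ is $[a,1]$ in the \L ukasiewicz cases and $(a,1]$ in the Product cases.

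\begin{proposition}\label{prop:upper}
Strong satisfiability is in $\Pi^0_1$ under $\Luk$ and $\GL$, and in $\Sigma^0_2$ under $\Pi$ and $\GP$. Witnessed satisfiability is in $\Pi^0_1$ under $\Luk$ and $\GL$.
\end{proposition}

\begin{pf}
Read concepts and subsumption degrees as fuzzy first-order formulas. For a KB $\KB$ and an integer $m\geq2$ we define a classical two-sorted theory $\Theta(\KB,m)$. One sort is the domain. The other is an ordered field with a constant $\varepsilon$, subject to $0<\varepsilon<1/n$ for all $n\geq1$. Each fuzzy formula $\varphi(\bar x)$ has a function symbol $f_\varphi$ with values in the unit interval of the field. The remaining axioms say the following.
\begin{enumerate}
\item[(a)] The $f_\varphi$ obey the defining equations of the connectives.
\item[(b)] $f_{\forall y\varphi}(\bar x)$ and $f_{\exists y\varphi}(\bar x)$ are the infimum and the supremum of the values $f_\varphi(\bar x,y)$.
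\item[(c)] For each formula $Qy\,\varphi$ that is required to have witnesses, and for each $\bar x$, there is $y$ such that $f_\varphi(\bar x,y)$ and $f_{Qy\varphi}(\bar x)$ are equal or both lie in $W$.
\item[(d)] The bounds in $\KB$ hold.
\item[(e)] In the Product cases only: no atomic formula has a value in $(a,a+1/m)$.
\end{enumerate}
Consistency of $\Theta(\KB,m)$ is a $\Pi^0_1$ property, and in the \L ukasiewicz cases it does not depend on $m$. So it is enough to prove the two claims below.

In the Product cases, say that a set of values has a \emph{gap} if it misses $(a,a+1/n)$ for some positive integer $n$. Over any ordered field, (a), (b) and (e) imply that the values of each $f_\varphi$ have a gap. Indeed, $x\otimes y>a$ only if $x,y>a$, and then $x\otimes y-a\geq(x-a)(y-a)$. Likewise $a<(x\impf y)<1$ only if $y>a$, and then $(x\impf y)\geq y$. Under $\Pi$, a nonzero disjunction is at least as large as a nonzero argument. Infima and suprema clearly preserve a gap.

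\begin{claim}
If $\KB$ has a model of the required kind, then some $\Theta(\KB,m)$ is consistent.
\end{claim}

\begin{pfclaim}
By compactness, it suffices to satisfy (a)--(e) over $\mathbb R$. In the \L ukasiewicz cases the given model does so.

In the Product cases, let $\I$ be a strongly witnessed model. The value $C(x)\impf C^2(x)$ is $C(x)$ if $C(x)>a$, and is $1$ otherwise. Since the degree of $C\impc C^2$ is attained, the values of each concept have a gap. Choose $\gamma=a+1/m$ so that no subconcept of $\KB$ has a value in $(a,\gamma)$. Obtain $\I'$ by raising every role value $r\in(a,\gamma)$ to $\gamma$.

By induction, the subconcepts of $\KB$ keep their values. To see this for $\exists R.C$ and $\forall R.C$, consider a raised edge $(x,y)$. If $C(y)\leq a$, its contribution is $C(y)$ before and after the change, by T2. If $C(y)\geq\gamma$, its contribution to $\forall R.C$ remains $1$. In that case also $r\otimes C(y)>a$, so the subconcept $\exists R.C$ already had at $x$ a value of at least $\gamma\geq\gamma\otimes C(y)$. Thus $\I'$ satisfies (d) and (e).

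For (c), let $k$ send $W$ to $1$ and fix all other values. This map commutes with the connectives, with attained extrema, and with the extrema of sets that have a gap. It identifies the atomic values of $\I$ and $\I'$. By induction, it also identifies their concept values and their subsumption degrees. So each witness in $\I$ satisfies (c) in $\I'$.
\end{pfclaim}

\begin{claim}
If $\Theta(\KB,m)$ is consistent, then $\KB$ has a model of the required kind.
\end{claim}

\begin{pfclaim}
Take a countable model of the theory, with field $F$. Define a monotone map $\pi:[0,1]_F\to[0,1]$ as follows. On $[a,1]_F$ it is the standard part. On $[0,a]_F$ it is an order isomorphism onto $[0,a]\cap\mathbb Q$ that fixes the finitely many degrees of $\KB$ in this interval. Such an isomorphism exists by Cantor's theorem on countable dense orders.

The map $\pi$ preserves all existing infima and suprema of nonempty sets. For a supremum $s>a$ or an infimum $s\geq a$, the set has elements of $[a,1]_F$ within any positive rational distance of $s$. In the other cases we use the isomorphism and the density of $\mathbb Q$ in $\mathbb R$.

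The map $\pi$ also commutes with the connectives on the values of the $f_\varphi$. If both arguments lie in $W$, this holds because the standard part commutes with the field operations, $\min$ and $\max$. In the Product cases the gaps ensure that no denominator is infinitesimal. If the smaller argument $x$ lies outside $W$, the result is $1$ or one of the arguments, and it is determined by their order. Here $\pi(x)\notin W$, and $x<y$ implies $\pi(x)<\pi(y)$. For $x=a$ in the Product cases, this again uses the gaps.

Consequently, in the interpretation whose atomic values are given by $\pi$, each formula $\varphi$ has value $\pi\circ f_\varphi$. The bounds in $\KB$ hold, because $\pi$ is monotone and fixes their degrees.

It remains to find witnesses. By (c), either there is an exact witness, or the extremum and some instance both lie in $W$. In the second case (b) gives an instance in $W$ within $\varepsilon$ of the extremum, and the two have the same image under $\pi$.
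\end{pfclaim}
The proposition follows.
\end{pf}

\begin{theorem}\label{thm:und}
The following hold both in the full and in the implication-free language.
\begin{enumerate}
\item Under $\Luk$ and $\GL$, strong satisfiability and witnessed satisfiability are $\Pi^0_1$-complete.
\item Under $\Pi$ and $\GP$, strong satisfiability is $\Sigma^0_2$-complete and witnessed satisfiability is $\Sigma^1_1$-complete.
\item If a continuous t-norm is not isomorphic to $\mathrm G$ or to one of these four, both problems are $\Sigma^1_1$-hard. They are $\Sigma^1_1$-complete if the t-norm is a computable real function.
\end{enumerate}
\end{theorem}

\begin{pf}
A t-norm as in the third item has a component with $b<1$. So, by Propositions~\ref{prop:lower} and~\ref{prop:upper}, only membership in $\Sigma^1_1$ remains. Closing the named individuals under a choice of witnesses gives a countable submodel of the same kind. Such a model, with all its concept values and its witnesses, is coded by a set of natural numbers. For computable $\otimes$, being such a code is an arithmetical property.
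\end{pf}

\section{Decidability in G\"odel $\ALC$}\label{sec:goedel}

In this section $\otimes=\min$ and the language is the full one. Thus $x\impf y$ is $1$ if $x\leq y$, and is $y$ otherwise. The maximum is definable, by $C\sqcup D=((C\to D)\to D)\sqcap((D\to C)\to C)$. Example~\ref{ex:down} shows that an algorithm for witnessed satisfiability does not decide strong satisfiability.

Two kinds of maps commute with the connectives. The first are the strictly increasing maps of $[0,1]$ that fix $0$ and $1$. The second are the \emph{truncations} $h_t$, for $0\leq t<1$, which fix $[0,t]$ and send $(t,1]$ to $1$.

Fix a KB $\KB$. Let $\Sigma$ consist of $\top$, $\bot$, the subconcepts of $\KB$, and the concept $C\to D$ for each of its GCIs. Let $B$ consist of $0$, $1$ and the degrees in $\KB$. For $\beta\in B\setminus\{0\}$, let $\beta^-$ be its predecessor in $B$.

A point $x$ has a \emph{valuation} $p_x:\Sigma\to[0,1]$, given by $p_x(C)=C(x)$. A witnessed interpretation can be \emph{pruned} to a finitely branching one without changing any valuation. To do so, keep the edges between named individuals and, at each point, one witness for each quantified concept in $\Sigma$.

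An \emph{occurrence} is a pair $(x,t)$ such that $t\in(0,1)$ is a value of $p_x$. We call $t$ its \emph{level}. Its \emph{type} is the total preorder that $h_t\circ p_x$ induces on $\Sigma$. Strictly increasing maps preserve types. The truncation $h_t$ removes the occurrences of level above $t$ and preserves the types of the others.

Let $\beta\in B\setminus\{0\}$. An interpretation is \emph{$\beta$-admissible} if, for each GCI $\ax{C\impc D\geq\alpha}$ of $\KB$, the concept $C\to D$ is everywhere positive when $\alpha>0$, and everywhere $1$ when $\alpha\geq\beta$. Both kinds of maps preserve this property of witnessed interpretations. We also have:
\begin{description}
\item[A1:] If $\I$ is a witnessed model of $\KB$ and $t<\beta$, then $h_t\I$ is $\beta$-admissible.
\item[A2:] A $\beta$-admissible interpretation whose positive concept values are all at least $\beta^-$ satisfies the GCIs of $\KB$.
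\end{description}

We define sets of types $\emptyset=\G^\beta_0\subseteq\G^\beta_1\subseteq\cdots$. A type belongs to $\G^\beta_{j+1}$ if it is the type of an occurrence $(z,t)$ in a witnessed $\beta$-admissible interpretation such that
\begin{itemize}
\item all atomic values lie in $[0,t]\cup\{1\}$, and
\item every occurrence of level below $t$ has its type in $\G^\beta_j$.
\end{itemize}
Let $\G^\beta$ be the union of these sets. The \emph{rank} of a type in $\G^\beta$ is the least $j$ for which it belongs to $\G^\beta_j$, so ranks are at least $1$. Call a model of $\KB$ \emph{grounded} if it is witnessed and, for every $\beta\in B\setminus\{0\}$, all its occurrences of level below $\beta$ have types in $\G^\beta$.

\begin{proposition}\label{prop:nec}
Every strongly witnessed model of $\KB$ is grounded.
\end{proposition}

\begin{pf}
Let $\I$ be such a model. We first show that each type $\tau$ that occurs in $\I$ has an occurrence of least level. Write $\prec$ and $\sim$ for the strict part and the equivalence of $\tau$. Put $L=\{C\in\Sigma:C\prec\top\}$, and let $E$ be maximal in $L$. Consider the following conditions on a point $x$:
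\[
C(x)<D(x)\ \text{ whenever } C\prec D,\qquad
C(x)=D(x)\ \text{ whenever } C\sim D \text{ in } L.
\]
The pair $(x,t)$ is an occurrence of type $\tau$ exactly when these conditions hold and $t=E(x)$. Define
\[
F_\tau\;=\;E\;\sqcup\bigsqcup_{C\prec D}(D\to C)\;\sqcup\bigsqcup_{C\sim D\text{ in }L}\big((C\to D)\to E\big).
\]
If the conditions hold at $x$, then $F_\tau(x)=E(x)<1$. If a strict inequality fails, then $F_\tau(x)=1$. Suppose that all strict inequalities hold, but that some $\sim$-class in $L$ is not constant at $x$. Choose $D$ of least value in that class, and $C$ of larger value. Then $(C\to D)(x)=D(x)\leq E(x)$, so again $F_\tau(x)=1$. Since the degree of $\top\impc F_\tau$ is attained, $\tau$ has a least level $\lambda(\tau)$.

There are finitely many types, so we can argue by induction on $\lambda(\tau)$. Suppose that $t=\lambda(\tau)<\beta$. By A1, $h_t\I$ is $\beta$-admissible. Its occurrences of level below $t$ have types with smaller least level, and these all lie in some $\G^\beta_j$. Hence $\tau\in\G^\beta_{j+1}$.
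\end{pf}

The converse is the main step. Being grounded concerns only the finite set $\Sigma$, whereas we must provide least values for all concepts.

\begin{proposition}\label{prop:suf}
If $\KB$ has a grounded model, then it has a strongly witnessed model.
\end{proposition}

\begin{pf}
We first attach an ordinal to each finite set $P\subseteq(0,1)\times\mathbb N$. Call the two coordinates \emph{level} and \emph{label}. Let $v_1<\dots<v_k$ be the levels in $P$, let $j_i$ be the largest label at level $v_i$, and put
\[
w(P)=\omega^{j_1}+\dots+\omega^{j_k}\qquad\text{(ordinal sum).}
\]
Say that $(v',j')$ \emph{beats} $(v,j)$ if $v\leq v'$ and $j<j'$. Say that $P$ \emph{dominates} a pair if the pair belongs to $P$ or is beaten by a member of $P$.

\begin{claim}\label{cl:ord}
If $P$ dominates every member of a finite set $P'$, then $w(P')\leq w(P)$. The inequality is strict if $P$ has a level above all levels of $P'$.
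\end{claim}

\begin{pfclaim}
A power of $\omega$ is absorbed by any later summand with a larger exponent. So inserting a beaten pair does not change $w$, and $w(P\cup P')=w(P)$. Ordinal addition is monotone, which gives $w(P')\leq w(P\cup P')$. Under the additional hypothesis it gives $w(P')+1\leq w(P\cup P')$.
\end{pfclaim}

Now fix $\beta\in B\setminus\{0\}$. An interpretation is \emph{good} if it is finitely branching and $\beta$-admissible, and all its occurrences have types in $\G^\beta$. In a good interpretation, a point $y$ \emph{contributes} the following pairs:
\begin{itemize}
\item $(v,j)$, for each occurrence $(y,v)$ whose type has rank $j$;
\item $(v,0)$, for each role value $v=R(y,y')\in(0,1)$.
\end{itemize}
A concept $C$ is \emph{active} if $t=C^\I(x)\in(0,1)$ for some good $\I$ and some $x$. In this situation, let $n$ be the quantifier depth of $C$. Let $P(\I,x,C)$ be the set of pairs of level at most $t$ that are contributed by points reachable from $x$ in at most $n$ steps. This set is finite. Its largest level is $t$, because every G\"odel operation returns $0$, $1$ or one of its arguments. Let $\rho(C)$ be the least of the ordinals $w(P(\I,x,C))$, over all such $\I$ and $x$.

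\begin{claim}\label{cl:key}
For every active $C$ there are a good interpretation $\J_C$ and a number $t\in(0,1)$ such that:
\begin{enumerate}
\item $C$ takes the value $t$ in $\J_C$;
\item if a concept $D$ takes a value $s\in(0,1)$ in $\J_C$, then either $s=t$ and $\rho(D)\leq\rho(C)$, or $s<t$ and $\rho(D)<\rho(C)$.
\end{enumerate}
\end{claim}

\begin{pfclaim}
Choose $\I$ and $x$ such that $P=P(\I,x,C)$ satisfies $w(P)=\rho(C)$, and let $t$ and $n$ be as above. Replacing $\I$ by $h_t\I$ preserves goodness, $t$ and $P$. So we may assume that all values lie in $[0,t]\cup\{1\}$.

Let $y$ be reachable from $x$ in at most $n$ steps. We find a good interpretation $\I_y$ with a point $z_y$ whose valuation is $p_y$, such that $P$ dominates all pairs contributed in $\I_y$.
\begin{itemize}
\item If $p_y$ is two-valued, take $\I_y=h_0\I$ and $z_y=y$. No pairs are contributed.
\item Otherwise, let $v$ be the largest value of $p_y$ below $1$, and let $j$ be the rank of the type of $(y,v)$. Then $(v,j)\in P$. Take an interpretation and an occurrence $(z_y,v')$ which show that this type lies in $\G^\beta_j$. The valuations of $z_y$ and $y$ induce the same preorder on $\Sigma$. After an increasing bijection of $[0,1]$ they are therefore equal, and $v'=v$. Prune the result to obtain $\I_y$. Every pair contributed in $\I_y$ has level at most $v$. Its label is at most $j$, and is smaller than $j$ if its level is below $v$. So the pair equals $(v,j)$ or is beaten by it.
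\end{itemize}

Unravel $\I$ from $x$ into a finite tree, stopping at depth $n$. Replace each node of depth $n$, which is a copy of some point $y$, by the point $z_y$ of a fresh copy of $\I_y$. This defines $\J_C$.

No edge leaves an attached copy, so the values inside the copies are unchanged. By induction on the concepts in $\Sigma$, every remaining node has the valuation of the point that it copies. Hence $\J_C$ is good, and $P$ dominates all pairs contributed in it. The set $\Sigma$ contains all concept names, and $C$ has depth $n$, so $C$ has value $t$ at the root.

Finally, suppose that $D$ has value $s\in(0,1)$ at a point $x'$ of $\J_C$. Then $P'=P(\J_C,x',D)$ has largest level $s$, and $P$ dominates all its members. So $s\leq t$, and Claim~\ref{cl:ord} gives $\rho(D)\leq w(P')\leq w(P)=\rho(C)$. The inequality $w(P')\leq w(P)$ is strict if $s<t$.
\end{pfclaim}

Let $m_\beta$ be the midpoint of $(\beta^-,\beta)$. There are countably many ordinals of the form $\rho(C)$. So we can assign to them pairwise disjoint nonempty intervals $(l_\rho,r_\rho]\subseteq(\beta^-,m_\beta)$, placed in increasing order of $\rho$. Apply to each $\J_C$ a strictly increasing map that fixes $0$ and $1$, sends $(0,t]$ into $(l_{\rho(C)},r_{\rho(C)}]$, and sends $t$ to $r_{\rho(C)}$. Let $\J^\beta$ be the disjoint union of the results. We omit it if no concept is active.

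By A2, $\J^\beta$ satisfies the GCIs. Let $D$ be active. By Claim~\ref{cl:key}, every positive value of $D$ in $\J^\beta$ is at least $r_{\rho(D)}$, and this value is taken in the copy of $\J_D$.

Now let $\I$ be a grounded model of $\KB$. Pruning changes no valuation, so we may assume that $\I$ is finitely branching. If a concept takes a value $s\in(\beta^-,\beta)$ in $\I$, then it is active for $\beta$, because $h_s\I$ is good. Apply to $\I$ a strictly increasing map that fixes $B$ and sends each interval $(\beta^-,\beta)$ into $(m_\beta,\beta)$. The result is still a model of $\KB$. Its disjoint union with all the $\J^\beta$ is a finitely branching model of $\KB$.

In this union, suppose that a concept $D$ has a value in $(\beta^-,\beta)$. Then $D$ is active for $\beta$, and its least value in that interval is the number $r_{\rho(D)}$ chosen for $\beta$. These finitely many intervals and the finite set $B$ cover $[0,1]$. Hence every concept has a least value. In particular, every subsumption degree is attained.
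\end{pf}

\begin{theorem}[G\"odel Case]\label{thm:goedel}
In the language with implication, strong satisfiability is \textsc{ExpTime}-complete.
\end{theorem}

\begin{pf}
Read a classical KB as a fuzzy one with all degrees equal to $1$. Its classical models are strongly witnessed, and $h_0$ turns any witnessed model into a classical one. So hardness follows from that of classical $\ALC$ with GCIs~\cite{Schild}.

For the upper bound, by the two propositions, we must decide whether $\KB$ has a grounded model. We use elimination of order types (cf.~\cite{BDP14}). Let $B'\supseteq\{0,1\}$ be a finite set of rationals. Two tuples of values are \emph{equivalent} if an increasing bijection of $[0,1]$ that fixes $B'$ maps one to the other. A class is determined by the order among the entries and the elements of $B'$. So, if $B'$ and the tuples have polynomial size, there are exponentially many classes.

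Consider maps $p,q:\Sigma\to[0,1]$ that respect $\top,\bot,\sqcap$ and $\to$. Say that $(r,q)$ is an \emph{$R$-successor} of $p$ if
\[
r\otimes q(C)\leq p(\exists R.C)\qquad\text{and}\qquad (r\impf q(D))\geq p(\forall R.D)
\]
for all $\exists R.C$ and $\forall R.D$ in $\Sigma$. Let $\mathcal S$ be a set of such maps that is closed under equivalence. Repeatedly delete every $p$ for which some quantified concept in $\Sigma$ has no successor $(r,q)$, with $q$ not yet deleted, that makes its inequality an equality. This test depends only on the class of $p$, and can be made by listing the classes of triples $(p,r,q)$. So the process takes exponential time.

The survivors are exactly the valuations of points in witnessed interpretations all of whose valuations lie in $\mathcal S$. Indeed, such a valuation is never deleted. Conversely, starting from a survivor and repeatedly choosing one successor for each quantified concept gives a finitely branching tree that realizes it.

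To compute $\G^\beta_{j+1}$ from $\G^\beta_j$, we may take $t=1/2$ and $B'=\{0,1/2,1\}$. The defining conditions are then conditions on single valuations, and they are invariant under equivalence. The restriction on role values can be imposed afterwards by applying $h_{1/2}$. So one elimination suffices for each step, and the sequence stabilizes after exponentially many steps.

Finally, take $B'=B$. Let $\mathcal S$ consist of the valuations that satisfy the GCIs and the condition on occurrences in the definition of a grounded model. We may assume that $\KB$ has an individual name. A grounded model exists if and only if there are survivors $p_o$ and values $R(o,o')$ that satisfy the assertions, such that each $(R(o,o'),p_{o'})$ is an $R$-successor of $p_o$. For the ``if'' direction, attach a tree to each individual. Only exponentially many classes of such choices have to be tested.
\end{pf}

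\section{Discussion}\label{sec:disc}

We close with two remarks on Theorems~\ref{thm:und} and~\ref{thm:goedel}.

The first concerns what can be recovered from the algorithms examined in~\cite{BBS}, under the strongly witnessed semantics used there.
\begin{itemize}
\item Under $\mathrm G$, with implication, there is a decision procedure whose complexity is that of classical $\ALC$. This is so although the finite model property fails (Example~\ref{ex:up}).
\item Under $\Luk$ and $\GL$, termination is out of reach, but there is a sound and complete refutation procedure. It searches for a contradiction in the theory $\Theta$.
\item Under $\Pi$ and $\GP$, neither the satisfiable nor the unsatisfiable KBs are recursively enumerable. So no change to the blocking condition of a tableau algorithm can give even a complete refutation procedure. Satisfiability still reduces to the consistency of a classical theory, once a single integer $m$ has been guessed.
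\item For t-norms not isomorphic to one of these five, no arithmetical condition characterizes satisfiability.
\end{itemize}

The second remark concerns first-order Product logic over $[0,1]$. A first-order structure is witnessed if every quantified formula has a witness for all values of its parameters. The tautologies over arbitrary structures are not arithmetical (see~\cite{HMN}). H\'ajek~\cite{Hajek07b} proved that the sentences with value $1$ in all witnessed structures form a $\Pi^0_2$-hard set. We know of no earlier arithmetical upper bound for this set.

\begin{corollary}
The set of sentences with value $1$ in all witnessed structures over the standard Product algebra is $\Pi^0_2$-complete.
\end{corollary}

\begin{pf}
Let $\varphi$ be a sentence. In the theory of Proposition~\ref{prop:upper}, impose (c) on all quantified formulas, and replace (d) by $f_\varphi\leq\alpha$. In a witnessed structure the value of $\forall\bar x\,(P(\bar x)\to P(\bar x)^2)$ is attained for each of the finitely many predicates $P$ in $\varphi$. Hence (e) holds for some $m$. The passage from a consistent theory to a witnessed structure is unchanged. So $\varphi$ fails in some witnessed structure if and only if the theory is consistent for some $m$ and some rational $\alpha<1$. This is a $\Sigma^0_2$ condition. Hardness is H\'ajek's theorem.
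\end{pf}

One case remains open. The concepts $F_\tau$ in Proposition~\ref{prop:nec} use nested implications, and in the implication-free language fewer subsumption degrees have to be attained. We do not know whether strong satisfiability under $\mathrm G$ is decidable for that weaker requirement.

\end{document}
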